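# Unlabeled Data Are Worth No More Than the Information Shared by Marginal and Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schölkopf et al. (2012) conjectured that semi-supervised learning is futile whenever the marginal $P(X)$ and the labeling mechanism $P(Y|X)$ share no information. We prove this conjecture, with shared information measured by the algorithmic mutual information $I$ of Janzing and Schölkopf (2010). There is one supervised rule that, on every individual problem, competes with every semi-supervised or transductive algorithm, even one that knows the marginal exactly. Its cumulative loss exceeds $1+\lambda$ times that of the competitor by $O((I+K+1)/\lambda)$, where $K$ is the description length of the competitor and of $\lambda$. The overhead does not depend on the number of samples, or on how complex the marginal and the mechanism are separately. Thus, for a competitor with a short program, unlabeled data save essentially $O(I/\epsilon)$ labels at error level $\epsilon$. A lower bound shows that these orders are optimal.

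## 1. Introduction

A distribution of labeled examples has two parts: a *marginal* $P(X)$, which produces the inputs, and a *mechanism* $P(Y|X)$, which labels them. Semi-supervised and transductive learners know more about the first part than supervised learners do. When does this knowledge help to predict labels?

Tolstikhin and Lopez-Paz (2016) showed that it does not help in the worst case. For realizable classification with VC dimension $d$ and $m$ labels, transduction obeys the same $\Omega(d/m)$ lower bound as induction. A minimax bound, however, says nothing about a particular problem. For particular problems they point to a conjecture of Schölkopf et al. (2012), which they leave open: unlabeled data are useless for *every* marginal and mechanism that share no information. This conjecture is the usual explanation of why semi-supervised learning should fail when $X$ causes $Y$. To our knowledge, it has been supported only by experiments, by averages over a known prior, and by analyses of special models.

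We prove the conjecture in quantitative form. Its original wording is informal, and we use the definition of independence on which it was based, that of Janzing and Schölkopf (2010). If the marginal and the mechanism share $I$ bits, then any algorithm that knows the marginal is matched, up to a factor close to one and $O(I)$ further mistakes, by a supervised algorithm that needs $O(I)$ bits of advice. The bound on mistakes covers the whole infinite sequence of examples. A single supervised rule achieves it for all problems and all competitors.

Three consequences follow. First, without shared information, unlabeled data do not improve even the leading constant of a $1/m$ learning curve, in the cumulative sense. Second, for every marginal, the mechanisms on which unlabeled data help are exponentially rare. Third, a gain from unlabeled data is a certificate of dependence.

Section 2 defines the problem and reviews earlier work. Section 3 states the upper and lower bounds, Section 4 derives the consequences, and Section 5 concludes. Table 1 lists the bounds, and the appendices contain the full proofs.

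| Price of ignoring the marginal | Upper bound | Lower bound |
|---|---|---|
| Cumulative loss beyond a factor $1+\lambda$ | $O(I/\lambda)$, Theorems 1 and 2 | $\Omega(I/\lambda)$, Theorem 5 |
| The same, with probability $1-\delta$ | $O((I+\log\frac1\delta)/\lambda)$, Theorems 1 and 2 | — |
| Extra labels to reach error $3\epsilon$ | $O(I/\epsilon)$, Corollary 3 | $\Omega(I/\epsilon)$, Theorem 5 |

*Table 1. Summary of results. In the last row the competitor has error $\epsilon$. Additive constants and the description lengths of the competitor and of the parameters are omitted.*

## 2. Formal problem definition and assumptions

The input space $\mathcal X$ is the set of finite binary strings, and the label set $\mathcal Y$ is finite. A prediction is a probability vector $v$ on $\mathcal Y$. The loss $\ell(v,y)\in[0,1]$ is computable, and convex in $v$. The main example is the classification error $\ell(v,y)=1-v(y)$. Another is the squared distance between $y$ and the mean of $v$, for $\mathcal Y\subset[0,1]\cap\mathbb Q$. A real-valued function is *computable* if a program evaluates it to any requested precision. We write $\log$ for the base-two logarithm.

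**Problems.** Fix a *language* for describing problems. It consists of two computable maps,
$$(p,x_1,\dots,x_n)\mapsto P_p(x_1,\dots,x_n),\qquad (e,x,y)\mapsto\eta_e(y\mid x).$$
For every string $p$, the first gives the finite-dimensional laws of a random sequence in $\mathcal X$. For all strings $e$ and $x$, the second gives a distribution on $\mathcal Y$.

In the problem $(p,e)$, the inputs $X_1,X_2,\dots$ follow $P_p$. Given the inputs, the labels $Y_t\sim\eta_e(\cdot\mid X_t)$ are independent. The first $t$ examples form the training set $Z_t$. The inputs are iid in the main case, but the theorems do not need this.

Any language is allowed: rational tables, circuits, or any computably enumerable list of valid programs, such as all programs whose validity is provable in a fixed sound theory.

**Learners.** A *supervised rule* is any function $a(Z_t,x)$ that returns a prediction. A *supervised algorithm* is a program computing such a function. An *informed algorithm* is a program computing a total function $b(p,Z_t,x)$, so it also receives a complete description of the marginal. Its loss and risk at sample size $t\ge0$ are
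$$L_t(b)=\ell\bigl(b(p,Z_t,X_{t+1}),Y_{t+1}\bigr),\qquad R_t(b)=\mathbb E\,L_t(b).$$
We use the same notation for supervised rules.

Informed algorithms include the algorithms of the three settings in which Tolstikhin and Lopez-Paz (2016) allow unlabeled data.

- **Semi-supervised learning (SSL).** The inputs are iid, and the learner sees $u(t)$ unlabeled points, where $u$ is any computable function. An informed algorithm can draw these from $P_p$.
- **Transduction with iid data (TLSII).** The informed algorithm places $x$ at a uniformly random position among $u(t)-1$ fresh points. Its error on $x$ is, in expectation, the error on the test set.
- **Transduction on a fixed population (TLSI).** The string $p$ lists $N$ inputs, and $P_p$ presents them in uniformly random order, followed by dummy inputs. The informed algorithm reads the test set off $p$ and $Z_t$.

In each case we average the prediction over the auxiliary randomness. The average is computable, and by convexity its risk is no larger.

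**Shared information.** Let $K$ denote prefix Kolmogorov complexity. The information shared by marginal and mechanism is
$$I(p:e)=\max\{0,\;K(p)+K(e)-K(p,e)\}.$$
It counts the bits saved by describing the two together. Janzing and Schölkopf (2010) postulate that it is negligible when $X$ causes $Y$. Our bounds hold for all descriptions of a problem, so one may choose those that minimize $I$.

**Assumptions.** We assume no hypothesis class, realizability, smoothness or prior. Section 4.1 removes the assumption that the problem has a finite description. Running time is not restricted. Unless stated otherwise, constants depend only on the language, the loss and the universal machine.

### 2.1 Prior art

Schölkopf et al. (2012) support their conjecture with a meta-analysis of benchmarks. They caution that transductive methods might gain regardless of the causal direction. Seeger (2000) observed that unlabeled data do not change the posterior of the mechanism when its parameters and those of the marginal are independent under the prior. That argument concerns an average over one known prior. Göpfert et al. (2019, Section 3.2) note that independence does not immediately make unlabeled data useless for classification, and ask whether such data can help when marginal and labeling are unrelated. Janzing and Schölkopf (2015) treat the interpolation of monotone functions, and Wu et al. (2024) treat regular parametric models. Mey and Loog (2019) survey the area.

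A different conjecture, due to Ben-David et al. (2008), compares learners on the worst mechanism for each marginal. Darnstädt et al. (2013) and Golovnev et al. (2019) give classes for which knowing the marginal helps in that sense.

The closest general guarantee for individual problems comes from universal prediction (Solomonoff, 1978; Hutter, 2003). It gives a bound like ours with $K(e)$ in place of $I(p:e)$. Aggregating over all possible marginals gives one with $K(p)$. Neither bound says anything about a complex marginal and a complex mechanism that are independent, which is the subject of the conjecture.

Our proofs borrow several ideas.

- Bounding a likelihood ratio by mutual information through the coding theorem is the method of Levin's (1984) conservation inequalities.
- Cutting an enumeration into dyadic blocks comes from algorithmic statistics (Gács et al., 2001). The principle that two independent objects cannot both appear late in an enumeration has counterparts in algorithmic randomness (Bienvenu et al., 2016).
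- Our multiplicative updates are of the Prod type (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). We control their running maximum by the device of Dawid et al. (2011).

## 3. Main results

### 3.1 Upper bounds on the value of unlabeled data

We compare learners over a decidable set $T\subseteq\{0,1,\dots\}$ of sample sizes, given by a program. Write $T_n=\{t\in T:t<n\}$. For an informed algorithm $b$ and a rational $\lambda\in(0,1]$, put
$$J=I(p:e)+K(b,T,\lambda)+c,\tag{1}$$
where $c$ is a sufficiently large constant. The main choice of $T$ is the set of all sample sizes, which costs $O(1)$ bits.

**Theorem 1.** *For every problem $(p,e)$ and all $b,T,\lambda$, there is a supervised algorithm $a$ with $K(a)\le3J$ such that, for all $n$,*
$$\sum_{t\in T_n}R_t(a)\le(1+\lambda)\sum_{t\in T_n}R_t(b)+\frac{16J}{\lambda}.$$
*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$ the same inequality holds for the losses $L_t$, simultaneously for all $n$, with $J+\ln(1/\delta)$ in place of $J$.*

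The bound on $K(a)$ is what makes this statement meaningful. When $J$ is much smaller than $K(p)$ and $K(e)$, the algorithm $a$ is too short to contain either description.

**Proof sketch.** Appendix A gives the full proof.

*Step 1, betting.* A gambler who knows $p$ bets that $b$ will beat $a$. It suffices to keep the gambler's maximal wealth below $2^{O(J)}$.

*Step 2, one computable prior is enough.* Given a computable prior on mechanisms, Bayesian prediction keeps the wealth small on average, for every marginal. Given a computable prior on marginals, a weighted vote of the predictions $b(p',\cdot,\cdot)$ does so for every mechanism. If we could use the universal prior $2^{-K}$ here, the coding theorem would finish the proof. But that prior is not computable, so we have no way to enumerate the problems on which the resulting learner loses.

*Step 3, decomposing the universal prior.* Lay out its mass along $[0,1)$ in the order of enumeration. Two copies of the prior then occupy a square, which we cut into dyadic squares lying off the diagonal. In each small square that carries mass, the earlier side has been fully enumerated, so it is a computable prior and Step 2 applies. Squares near the diagonal are expensive to describe. They also have small total area, so a pair $(p,e)$ concentrated on them shares enough information to pay for the description. ∎

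The algorithm in Theorem 1 depends on the problem. The next result removes this dependence.

**Theorem 2.** *There is a supervised rule $A$ such that, for every problem $(p,e)$, all $b,T,\lambda$, and all $n$,*
$$\sum_{t\in T_n}R_t(A)\le(1+3\lambda)\sum_{t\in T_n}R_t(b)+\frac{56J}{\lambda}.\tag{2}$$
*With probability at least $1-\delta$ the same inequality holds for the losses $L_t$, simultaneously for all $n$, with $J+\ln(1/\delta)$ in place of $J$.*

The proof is in Appendix A.4. To obtain a statement about sample complexity, let $A_k$ be the supervised rule that averages, over $j=1,\dots,k$, the prediction of $A$ after deleting the last $j$ training examples.

**Corollary 3.** *Consider iid inputs, or TLSI with $N>m+k$. For every informed algorithm $b$,*
$$R_{m+k}(A_k)\le(1+3\lambda)R_m(b)+\frac{56\,\bigl(I(p:e)+K(b,m,k,\lambda)+O(1)\bigr)}{\lambda k}.$$
*In particular, for iid inputs, if $R_m(b)\le\epsilon\le1$ then $R_{m+k}(A_k)\le3\epsilon$ for some*
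$$k=O\!\left(\frac{I(p:e)+K(b,m)+\log\log(4/\epsilon)}{\epsilon}\right).$$

**Proof.** Let $b'$ run $b$ on the first $m$ examples, and apply (2) to $b'$ with $T=\{m,\dots,m+k-1\}$. By exchangeability, $R_t(b')=R_m(b)$ for $t\in T$. By exchangeability and convexity, $R_{m+k}(A_k)\le\frac1k\sum_{t\in T}R_t(A)$. This proves the first claim.

For the second, take $\lambda=1/3$ and let $G\ge1$ be the numerator in the bound on $k$. Let $k$ be the least power of two exceeding $CG/\epsilon$. Then $K(k)\le2\log\log k+O(1)=O(G+\log\log C)$. The last term of the first claim is therefore at most $\epsilon$ when the constant $C$ is large enough. ∎

Suppose that a fixed method computes its numbers of labeled and unlabeled points from $\epsilon=2^{-j}$. Then $K(b,m)=O(\log\log(4/\epsilon))$, however large these numbers are. The saving is thus additive, of order $I/\epsilon$. For comparison, the minimax number of labels in the realizable case has order $d/\epsilon$.

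For noisy problems, the same comparison holds for excess risks under the usual variance condition.

**Corollary 4.** *Suppose that a function $\ell^*:\mathcal X\times\mathcal Y\to[0,1]$ and an integer $\beta\ge1$ satisfy, for all $x,v$ and $Y\sim\eta_e(\cdot\mid x)$,*
$$\mathbb E\bigl(\ell(v,Y)-\ell^*(x,Y)\bigr)^2\le\beta\,\mathbb E\bigl[\ell(v,Y)-\ell^*(x,Y)\bigr].$$
*Put $\Delta_t(\cdot)=R_t(\cdot)-\mathbb E\,\ell^*(X_{t+1},Y_{t+1})$, and define $J$ by (1) with $\lambda/(2\beta)$ in place of $\lambda$. Then, for all $n$,*
$$\sum_{t\in T_n}\Delta_t(A)\le(1+3\lambda)\sum_{t\in T_n}\Delta_t(b)+\frac{112\beta J}{\lambda}.$$

The proof is in Appendix A.5. When $\ell^*$ is the loss of the Bayes predictor, the condition holds for the squared loss with $\beta=4$. It also holds for binary classification with $|\eta_e(1\mid x)-\frac12|\ge\gamma$, for any $\beta\ge1/(2\gamma)$.

### 3.2 Lower bounds on the value of unlabeled data

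Consider binary classification with iid inputs, and a language into which rational tables can be computably translated.

**Theorem 5.** *Let $d,1/\epsilon,1/\gamma\ge2$ be powers of two, and put $R^*=\epsilon(\frac12-\gamma)$. There are problems $(p_s,e_s)$, indexed by $s\in\{0,1\}^d$, and a semi-supervised algorithm $b$ with the following properties.*

1. *For every $s$, $\;I(p_s:e_s)+K(b)\le d+O\bigl(\log\log\frac{d}{\epsilon\gamma}\bigr)$.*
2. *For every $s$ and $t\ge0$, $\;R_t(b)\le R^*+\epsilon\gamma/16$.*
3. *For every supervised rule $a$ and every $t\le d/(20\epsilon\gamma^2)$, the average of $R_t(a)$ over $s$ is at least $R^*+\epsilon\gamma/4$.*

The proof is in Appendix B. Two choices of parameters match the upper bounds, whenever $d$ dominates the doubly logarithmic term.

With $\gamma=1/2$ the problems are realizable. The algorithm $b$ has error at most $\epsilon/32$ without labels, whereas a supervised rule needs more than $d/(5\epsilon)$ labels to guarantee three times that error. This matches Corollary 3.

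With $\gamma=16\lambda$, the average of $R_t(a)-(1+3\lambda)R_t(b)$ is at least $3\epsilon\gamma/32$, because $R_t(b)\le\epsilon/2$. Summing over $t\le d/(20\epsilon\gamma^2)$ gives $\Omega(d/\lambda)$. This matches Theorem 2.

The learners of Theorem 1 are computable. Their mixture $A$, like Solomonoff's predictor, is not, and this is unavoidable.

**Proposition 6.** *In the setting of Theorem 5, no supervised algorithm satisfies (2) for all problems and all $b,T,\lambda,n$, whatever the constant $c$.*

## 4. Consequences of main results

### 4.1 Without shared information, even the leading constant does not improve

Because (2) has no term that grows with $n$, it extends by approximation to problems with no finite description. Fix an iid language that contains the rational tables. For an arbitrary marginal $P$ on $\mathcal X$ and an arbitrary mechanism $\eta$, let $I_\tau(P:\eta)$ be the least $I(p:e)$ among descriptions whose law of $(X,Y)$ is within total variation distance $\tau$ of the true law. This is finite for every $\tau>0$.

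**Corollary 7.** *Let $B$ be an SSL or TLSII algorithm that uses $u(t)$ unlabeled points, with $u$ computable and nondecreasing. Put $\tau_n=1/(n(n+u(n)))$. For all $P,\eta$, all $n\ge1$ and all rational $\lambda\in(0,1]$,*
$$\sum_{t<n}R_t(A)\le(1+3\lambda)\sum_{t<n}R_t(B)+\frac{56}{\lambda}\,I_{\tau_n}(P:\eta)+C_{B,\lambda},$$
*where $C_{B,\lambda}$ does not depend on $P$, $\eta$ or $n$.*

**Proof.** Choose $(p,e)$ attaining $I_{\tau_n}$. For $t<n$, each risk depends on at most $n+u(n)$ draws. It therefore changes by at most $1/n$ when $(P,\eta)$ is replaced by $(p,e)$. Apply (2) to $(p,e)$. ∎

Suppose that $u$ is polynomially bounded, that $I_\tau=o(\log(1/\tau))$, and that $R_t(B)\le(\alpha+o(1))/t$. Letting $n\to\infty$ and then $\lambda\to0$ gives
$$\sum_{t<n}R_t(A)\le(\alpha+o(1))\ln n.$$
So the supervised rule attains the same constant $\alpha$ in the cumulative sense.

The condition on $I_\tau$ is mild. Appendix C shows that $I_\tau=O(\log\log\log(1/\tau))$ almost surely when $P$ and $\eta$ are drawn independently from any two samplable priors. The rule $A$ does not need to know these priors.

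### 4.2 For every marginal, unlabeled data help only on rare mechanisms

Fix any $p$, and let $\pi$ be any distribution on mechanisms that is computed by a program $r$. Appendix C shows that, for $s\ge0$,
$$\pi\{e:\ I(p:e)>K(r)+s\}=O(2^{-s}).\tag{3}$$
Combine this with Theorem 2. Outside a set of mechanisms of measure $O(2^{-s})$, no informed algorithm gains more than $O((s+K(r)+K(b,T,\lambda))/\lambda)$ over $A$, beyond the factor $1+3\lambda$.

This is consistent with the separations of Darnstädt et al. (2013) and Golovnev et al. (2019), since a worst-case mechanism may be chosen as a function of the marginal.

### 4.3 A gain from unlabeled data certifies dependence

Suppose that, on some problem, $\sum_{t\in T_n}R_t(A)$ exceeds $2\sum_{t\in T_n}R_t(b)$ by $g$. Theorem 2 with $\lambda=1/3$ gives
$$I(p:e)\ge \frac{g}{168}-K(b,T)-O(1)$$
for every description $(p,e)$ of that problem. Under the postulate of Janzing and Schölkopf (2010), a large gain by a short algorithm thus rules out an unconfounded causal relation $X\to Y$.

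The baseline matters here. A gain over one particular supervised method may only reflect a weakness of that method.

## 5. Conclusion

The information shared by marginal and mechanism bounds the value of knowing the marginal, on every individual problem. The bound is uniform in the sample size and optimal in order. It applies to semi-supervised learning and to both settings of transduction, and it establishes the conjecture of Schölkopf et al. (2012) in its algorithmic form.

Two questions remain. First, our supervised algorithms may be far slower than their competitors. Which part of Theorem 1 survives a bound on running time? Second, our inputs are finite strings. Does the same bound hold for inputs with infinitely many digits, where conditioning on an input need not be computable?

## Appendix A. Proofs of upper bounds

Fix $\theta=(b,T,\lambda)$ and put $\kappa=\lambda/4$. The standard facts about $K$ that we use are listed in Appendix D.

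### A.1 Reducing the comparison of losses to a bet

For two learners $h,h'$, define
$$r_t=\mathbb 1\{t\in T\}\bigl(L_t(h)-L_t(h')\bigr),\qquad W_n=\prod_{t<n}(1+\kappa r_t),\qquad M_n=\max_{t\le n}W_t.$$
Let $M(h,h')=\sup_nM_n\ge1$ and $g_t=\kappa W_t/\sqrt{M_t}$. The number $g_t$ is determined by $p$ and $Z_t$, and
$$0<g_t\le\kappa\sqrt{W_t}\le2^{t-1}.$$

**Lemma 8.** *On every data sequence and for all $n$,*
$$\sum_{t<n}r_t\le\kappa\sum_{t<n}r_t^2+\frac{\ln M(h,h')}{\kappa},\tag{4}$$
$$\sum_{t\in T_n}L_t(h)\le(1+\lambda)\sum_{t\in T_n}L_t(h')+\frac8\lambda\ln M(h,h'),\tag{5}$$
$$\sqrt{M_n}\le2+\sum_{t<n}g_tr_t.\tag{6}$$

**Proof.** The inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives (4). To obtain (5), insert $r_t^2\le L_t(h)+L_t(h')$ for $t\in T$. Then rearrange, using $\frac{1+\kappa}{1-\kappa}\le1+4\kappa$ and $\frac1{1-\kappa}\le2$.

For (6), put $U_t=\sqrt{M_t}+W_t/\sqrt{M_t}$. We claim that
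$$U_{t+1}\le\sqrt{M_t}+W_{t+1}/\sqrt{M_t}=U_t+g_tr_t.$$
If $W_{t+1}\le M_t$, the first step is an equality. Otherwise $U_{t+1}=2\sqrt{W_{t+1}}$, and it is the inequality between geometric and arithmetic means. Sum over $t$, and use $U_0=2$ and $\sqrt{M_n}\le U_n$. ∎

### A.2 Learning with a computable prior on one side

For a supervised algorithm $a$, put
$$F(a;p,e)=\mathbb E_{p,e}\sqrt{M(a,b)}\ge1.$$
By monotone convergence, $F$ is a supremum of sums of nonnegative computable terms. It can therefore be enumerated from below, given $a,p,e,\theta$.

**Lemma 9.** *From $\theta$ and a finitely supported rational distribution $\pi$ on strings, one can compute supervised algorithms $a^1_\pi$ and $a^2_\pi$ such that*
$$\sum_p\pi(p)F(a^1_\pi;p,e)\le3\quad\text{for every }e,\qquad\sum_e\pi(e)F(a^2_\pi;p,e)\le3\quad\text{for every }p.$$

**Proof.** By (6) and monotone convergence, it suffices in each case to bound the $\pi$-average of $\mathbb E_{p,e}[g_tr_t]$ by $2^{-t-1}$. This is trivial for $t\notin T$, so consider $t\in T$.

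We define the algorithms by induction on $t$. Let $z=((x_1,y_1),\dots,(x_t,y_t))$ be the training set and $x_{t+1}$ the new input. Write $b_p=b(p,z,x_{t+1})$. Let $g_t^p$ be the value of $g_t$ on $z$ when $b$ is given the description $p$. It involves only predictions at smaller sample sizes, so it can be computed from $z$ for any string $p$. It does not depend on $e$.

*A prior on marginals.* Let $v_0$ be the uniform prediction, and set
$$w_p=\pi(p)\,P_p(x_1,\dots,x_{t+1})\,g_t^p,\qquad w_0=2^{-t-1}\prod_{i\le t+1}2^{-2|x_i|-1}.$$
The algorithm $a^1_\pi$ predicts
$$v=\frac{w_0v_0+\sum_pw_pb_p}{w_0+\sum_pw_p}.$$
The sums are finite and the denominator is positive, so $v$ is computable. Since $\ell$ is convex with values in $[0,1]$, every label $y_{t+1}$ satisfies
$$\sum_pw_p\bigl(\ell(v,y_{t+1})-\ell(b_p,y_{t+1})\bigr)\le w_0.$$
Multiply by $\prod_{i\le t+1}\eta_e(y_i\mid x_i)$, which does not depend on $p$, and sum over all labels and inputs. The left side becomes $\sum_p\pi(p)\mathbb E_{p,e}[g_tr_t]$. The right side becomes $2^{-t-1}$, because $\sum_x2^{-2|x|-1}=1$.

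*A prior on mechanisms.* Define
$$G(v)=\sum_e\pi(e)\prod_{i\le t}\eta_e(y_i\mid x_i)\sum_y\eta_e(y\mid x_{t+1})\,\ell(v,y).$$
This is a computable function on a simplex. We can therefore compute a rational $v$ with $G(v)\le\min G+(4|\mathcal Y|)^{-t}$, and $a^2_\pi$ predicts this $v$. For every $p$,
$$\sum_e\pi(e)\,\mathbb E_{p,e}[g_tr_t]=\sum_{z,\,x_{t+1}}P_p(x_1,\dots,x_{t+1})\,g_t^p\,\bigl(G(v)-G(b_p)\bigr).$$
There are $|\mathcal Y|^t$ label sequences, so this is at most $|\mathcal Y|^t\,2^{t-1}(4|\mathcal Y|)^{-t}=2^{-t-1}$. ∎

### A.3 Decomposing the universal prior, and proof of Theorem 1

**Lemma 10.** *If the constant $c$ in (1) is large enough, then for all $p,e,\theta$ there is a supervised algorithm $a$ with*
$$F(a;p,e)\le2^J,\qquad K(a)\le3J,\qquad K(a,T,\lambda)\le3J.$$

**Proof.** *Laying out the prior.* Enumerate the halting programs $q_1,q_2,\dots$ of the universal prefix machine. Assign to them consecutive half-open intervals of lengths $2^{-|q_1|},2^{-|q_2|},\dots$, starting at $0$. These intervals fill $[0,\Omega)$ for some $\Omega\le1$. For $\omega$ in the interval of $q_j$, let $f(\omega)$ be the output of $q_j$.

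For a half-open dyadic interval $D\subseteq[0,1)$, let $\mu_D(z)$ be the Lebesgue measure of $D\cap f^{-1}(z)$. It can be enumerated from below, and $\sum_z\mu_D(z)$ is at most the length of $D$. Put $\mu=\mu_{[0,1)}$. The interval of a shortest program for $z$ shows that $\mu(z)\ge2^{-K(z)}$.

Let $D$ have length $2^{-i(D)}$, left half $D^-$ and right half $D^+$. Let $\mathcal D$ be the set of dyadic intervals whose midpoint is smaller than $\Omega$. An interval $D$ belongs to $\mathcal D$ exactly when $D^-$ is covered after finitely many steps of the enumeration. Hence $\mathcal D$ is computably enumerable. For $D\in\mathcal D$,
$$\pi_D=2^{i(D)+1}\mu_{D^-}$$
is a finitely supported rational distribution that can be computed from $D$. Let $a_D^1,a_D^2$ be the algorithms of Lemma 9 for $\pi_D$.

*Cutting the square.* For any two points $\omega<\omega'$ of $[0,\Omega)$, exactly one dyadic interval $D$ has $\omega\in D^-$ and $\omega'\in D^+$. Its midpoint is at most $\omega'$, so $D\in\mathcal D$. The diagonal has measure zero. Computing the area of $f^{-1}(p)\times f^{-1}(e)$ therefore gives
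$$\mu(p)\mu(e)=\sum_{D\in\mathcal D}\bigl[\mu_{D^-}(p)\mu_{D^+}(e)+\mu_{D^+}(p)\mu_{D^-}(e)\bigr].\tag{7}$$

*Applying the coding theorem.* Put $\phi(i)=2^i/(i+1)^2$, and define
$$\sigma(p,e)=\sum_{D\in\mathcal D}\phi(i(D))\Bigl[\mu_{D^-}(p)\mu_{D^+}(e)\,F(a^1_D;p,e)+\mu_{D^+}(p)\mu_{D^-}(e)\,F(a^2_D;p,e)\Bigr].$$
Fix $D$ with $i(D)=i$. By Lemma 9,
$$\sum_{p,e}\mu_{D^-}(p)\mu_{D^+}(e)F(a^1_D;p,e)\le3\cdot2^{-i-1}\sum_e\mu_{D^+}(e)\le3\cdot4^{-i-1}.$$
The second term obeys the same bound. There are at most $2^i$ such intervals, so
$$\sum_{p,e}\sigma(p,e)\le\sum_{i\ge0}2^i\phi(i)\cdot6\cdot4^{-i-1}=\frac32\sum_{i\ge0}\frac1{(i+1)^2}<3.$$
A program that enumerates $\sigma/3$ from below can be computed from $\theta$. The coding theorem gives $\sigma(p,e)\le2^{K(\theta)-K(p,e)+O(1)}$. With $J_0=I(p:e)+K(\theta)$, it follows that
$$\frac{\sigma(p,e)}{\mu(p)\mu(e)}\le2^{J_0+O(1)}.$$

*Choosing the algorithm.* By (7), the left side is a weighted average of the numbers $\phi(i(D))F(a_D^j;p,e)$, over $D\in\mathcal D$ and $j\in\{1,2\}$. Some $a=a_D^j$, with $i=i(D)$, therefore satisfies
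$$\phi(i)\,F(a;p,e)\le2^{J_0+O(1)}.$$
Since $\phi\ge4/9$, we get $F(a;p,e)\le2^{J_0+O(1)}$. Since $F\ge1$, we also get $\log\phi(i)\le J_0+O(1)$. The interval $D$ is specified by a string of $i$ bits, so
$$K(D)\le i+2\log(i+1)+O(1)\le2\log\phi(i)+O(1)\le2J_0+O(1).$$
Finally, both $a$ and $(a,T,\lambda)$ can be computed from $(\theta,D,j)$. Their complexities are thus at most $3J_0+O(1)$. Choose $c$ to absorb the constants. ∎

**Proof of Theorem 1.** Take $a$ from Lemma 10, so that $\mathbb E\sqrt{M(a,b)}\le2^J$. Jensen's inequality and Markov's inequality give
$$\mathbb E\ln M(a,b)\le2J,\qquad\mathbb P\bigl\{\ln M(a,b)>2J+2\ln(1/\delta)\bigr\}\le\delta.\tag{8}$$
Insert these bounds into (5). ∎

### A.4 Proof of Theorem 2

Let $s=(a,T,\lambda)$ range over all triples consisting of a supervised algorithm, a program for a decidable set, and a rational in $(0,1]$. Let $W_t^s$ be the wealth from Appendix A.1 for the pair $(A,a)$ and the parameters $T,\lambda$.

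Define $A$ by induction on $t$. At sample size $t$, it averages the predictions of the algorithms $a$ with weights
$$w_s=2^{-K(s)}\,\frac\lambda4\,\mathbb 1\{t\in T\}\,W_t^s.$$
These weights depend only on $Z_t$, and their sum is positive and finite. By convexity, whatever the next label is,
$$\sum_s2^{-K(s)}\bigl(W^s_{t+1}-W^s_t\bigr)=\sum_sw_s\bigl(L_t(A)-L_t(a)\bigr)\le0.$$
Hence $\sum_s2^{-K(s)}W_t^s\le1$ for all $t$, and so $W_t^s\le2^{K(s)}$. For the algorithm $a$ of Lemma 10, this gives
$$\ln M(A,a)\le3J\tag{9}$$
on every data sequence.

Apply (5) to $(A,a)$ and then to $(a,b)$. Since $(1+\lambda)^2\le1+3\lambda$ and $1+\lambda\le2$,
$$\sum_{t\in T_n}L_t(A)\le(1+3\lambda)\sum_{t\in T_n}L_t(b)+\frac{16}\lambda\ln M(a,b)+\frac{24J}\lambda.$$
Both claims now follow from (8). ∎

### A.5 Proof of Corollary 4

Use the preceding constructions with the parameter $\lambda/(2\beta)$, so that $\kappa=\lambda/(8\beta)$. Given $Z_t$ and $X_{t+1}$, all predictions are fixed and $Y_{t+1}\sim\eta_e(\cdot\mid X_{t+1})$. For any two learners $h,h'$, the variance condition therefore implies $\Delta_t(h),\Delta_t(h')\ge0$ and
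$$\mathbb E\,r_t^2\le2\beta\bigl(\Delta_t(h)+\Delta_t(h')\bigr).$$
Take expectations in (4), note that $2\beta\kappa=\lambda/4$, and rearrange as in the proof of (5):
$$\sum_{t\in T_n}\Delta_t(h)\le(1+\lambda)\sum_{t\in T_n}\Delta_t(h')+\frac{16\beta}\lambda\,\mathbb E\ln M(h,h').$$
Apply this to $(A,a)$ and to $(a,b)$. By (9) and (8), the additive terms total at most $(48+2\cdot32)\beta J/\lambda=112\beta J/\lambda$. ∎

## Appendix B. Proofs of lower bounds

### B.1 Proof of Theorem 5

We use the classical construction on $d$ shattered points, as Tolstikhin and Lopez-Paz (2016) do, and add one rare input that spells out the labels.

Put $\tau=\epsilon\gamma^2/d$. The marginal $p_s$ gives mass $\epsilon/d$ to each string $0^i$ with $1\le i\le d$. It gives mass $\tau$ to the string $1s$, and the remaining mass to the empty string. The mechanism $e_s$ labels $0^i$ with $s_i$ with probability $\frac12+\gamma$, and labels all other inputs $0$. The Bayes risk is $R^*$.

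The algorithm $b$ draws $u=4/\tau$ unlabeled points. If it finds a string beginning with $1$, it reads $s$ from the first such string and uses the corresponding Bayes classifier. Otherwise it predicts $0$.

*Statement 1.* We have $I(p_s:e_s)\le K(e_s)+O(1)\le d+K(d,\gamma)+O(1)$ and $K(b)\le K(u)+O(1)$. The numbers $d$, $1/\gamma$ and $u$ are powers of two, so each has complexity $O(\log\log\frac d{\epsilon\gamma})$.

*Statement 2.* The algorithm misses $1s$ with probability at most $\exp(-4)<1/32$. Its excess risk in that event is at most $2\gamma\epsilon$.

*Statement 3.* Let $s$ and $s'$ differ only in coordinate $i$. The Hellinger affinity between the two laws of one example is
$$\rho=1-\tau-\frac\epsilon d\Bigl(1-\sqrt{1-4\gamma^2}\Bigr)\ge1-\frac{5\epsilon\gamma^2}d.$$
Let $Q,Q'$ be the two laws of $Z_t$. For $t\le d/(20\epsilon\gamma^2)$, the Cauchy–Schwarz and Bernoulli inequalities give
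$$\sum_z\min\{Q(z),Q'(z)\}\ge\frac12\Bigl(\sum_z\sqrt{Q(z)Q'(z)}\Bigr)^2=\frac{\rho^{2t}}2\ge\frac14.$$
The prediction $a(Z_t,0^i)$ is a randomized test between $Q$ and $Q'$. Its two error probabilities thus sum to at least $1/4$. On average over $s$, it puts probability at least $1/8$ on the label $1-s_i$. Predicting that label at $0^i$ costs excess risk $2\gamma\epsilon/d$. Summing over $i$ gives $\epsilon\gamma/4$. ∎

### B.2 Proof of Proposition 6

Suppose that a supervised algorithm $a$ satisfies (2). Take $\epsilon=\gamma=1/2$ and $n=\lfloor2d/5\rfloor$ in Theorem 5. Then $R_t(b)\le1/64$ for every $s$, and some $s$ has $\sum_{t<n}R_t(a)\ge n/16$.

The risks of $a$ are computable. Given $d$, a search therefore finds an $s$ with $\sum_{t<n}R_t(a)>n/20$. For this $s$, we have $I(p_s:e_s)\le K(e_s)+O(1)\le K(a)+O(\log d)$. Inequality (2), with $\lambda=1/3$ and $T$ the set of all sample sizes, now gives
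$$\frac n{20}\le\frac n{32}+O(K(a)+\log d).$$
This is false for large $d$. ∎

## Appendix C. Proofs from Section 4

**Independent draws.** Call a prior *samplable* if a randomized program, on input $j$, outputs a description within total variation distance $2^{-j}$ of the object drawn from that prior. For mechanisms, the distance is required uniformly in $x$. Constants in this paragraph may depend on the two programs.

Let $p_j,e_j$ be the outputs for independent draws of $P$ and $\eta$. They describe a joint law within distance $2^{1-j}$ of the true one. Their laws $\pi_j,\pi_j'$ can be enumerated from below given $j$. By the coding theorem, $\pi_j(p)\le2^{K(j)-K(p)+O(1)}$, and likewise for $\pi'_j$. Independence gives
$$\mathbb E\,2^{K(p_j)+K(e_j)-K(p_j,e_j)}\le2^{2K(j)+O(1)}\sum_{p,e}2^{-K(p,e)}=O\bigl(4^{K(j)}\bigr).$$
For $j=2^i$, the right side is $O(i^4)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $I(p_j:e_j)\le6\log i$ for all large $i$. Taking the least $i$ with $2^{1-2^i}\le\tau$ gives $I_\tau=O(\log\log\log(1/\tau))$. ∎

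**Proof of (3).** The coding theorem gives $\pi(e)\le2^{K(r)-K(e)+O(1)}$. Applied to the function $p\mapsto\sum_e2^{-K(p,e)}$, it also gives $\sum_e2^{-K(p,e)}\le2^{-K(p)+O(1)}$. Hence
$$\sum_e\pi(e)\,2^{K(p)+K(e)-K(p,e)}\le2^{K(r)+O(1)},$$
and Markov's inequality proves (3). ∎

## Appendix D. Auxiliary results

We use the following standard facts about prefix complexity (Li and Vitányi, 2008, Chapters 3 and 4).

1. **Kraft's inequality.** We have $\sum_z2^{-K(z)}\le1$. Also, $2^{-K}$ can be enumerated from below.
2. **Elementary bounds.** For strings $z,z'$ and integers $n\ge0$,
$$K(z,z')\le K(z)+K(z')+O(1),\qquad K(z)\le|z|+K(|z|)+O(1),\qquad K(n)\le2\log(n+1)+O(1).$$
If $\psi$ is a fixed partial computable map and $\psi(z)$ is defined, then $K(\psi(z))\le K(z)+O(1)$.
3. **Coding theorem.** Suppose that a program $r$ enumerates from below a function $\sigma\ge0$ on strings with $\sum_z\sigma(z)\le1$. Then $\sigma(z)\le2^{K(r)-K(z)+O(1)}$ for all $z$, with a constant that depends only on the universal machine.
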